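\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The sharp cost of time delays in the Cucker-Smale model with reciprocal communication failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Cucker-Smale model with $N$ agents and symmetric interaction coefficients of size at most $K/(N-1)$. Velocities are transmitted with bounded, pair and time-dependent delays of arbitrary size. Links may fail arbitrarily, provided that the network integrated over each window of length $T$ has algebraic connectivity at least $\lambda$. Without delays, the relaxation time is of order $1/\lambda$. For a constant influence function, with $K$, $T$ and the delay bound fixed, we prove that the worst time needed to halve the velocity diameter, over all $N$, all failures and all delays, is
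$$\frac1\lambda\,\exp\left(\omega(\lambda)\,\frac{\log(1/\lambda)}{\log\log(1/\lambda)}\right),$$
where $\omega(\lambda)$ stays between two positive constants as $\lambda\to0$. Thus delays cost an unbounded factor, but less than any power of $1/\lambda$. The upper bound also gives unconditional exponential flocking, with estimates independent of $N$, for bounded influence functions satisfying $\psi(r)\ge c(1+r)^{-\beta}$ with $\beta<1$.
\end{abstract}

\noindent\textbf{Keywords:} flocking models; communication failures; time delay; algebraic connectivity; sharp decay rates.

\section{Introduction}
In the model of Cucker and Smale \cite{CS}, every agent steers its velocity towards the velocities of the others. The interaction is symmetric, so the mean velocity is conserved and the variance is dissipated at a rate given by the algebraic connectivity of the network. For an influence function decaying like $r^{-\beta}$, all solutions flock if and only if $\beta\le1$ (see \cite{CS,HL}). The energy method tolerates symmetric communication failures. Bonnet and Flayac \cite{BF} proved flocking for $\beta<1/2$ assuming only that the time-averaged network has positive algebraic connectivity, and they pointed to $\beta=1$ as the expected threshold.

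With time delays the mean velocity is no longer conserved and the variance may increase. Pignotti and Tr\'elat \cite{PT} kept the energy method by assuming that the algebraic connectivity is bounded below at every instant and that the delay is small compared with this bound. Delays of arbitrary size have instead been treated by estimates on diameters \cite{RC,Co1}. In this way Continelli \cite{Co2} obtained exponential flocking under both delays and failures, at a rate independent of the number $N$ of agents. Such uniformity is needed for mean-field limits. In \cite{Co2} the interaction is universal, and all pairs share the same delay and the same failure times.

General directed networks, with pair-dependent delays and failures, are studied in \cite{CCP1,CCP2}. The contraction constant in \cite{CCP1} contains the factor $(N-1)^{-\gamma}$, where $\gamma$ is the depth of the graph. For linear consensus with a fixed number of agents, convergence under bounded delays is known under weak connectivity assumptions \cite{Mo,PC}. These results do not tell us whether the algebraic connectivity of a switching network still governs the speed of alignment, uniformly in $N$, when the delay is not small.

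In this paper we answer this question for symmetric coefficients with the usual normalization $1/(N-1)$. Let $\lambda$ be a lower bound for the algebraic connectivity of the network integrated over windows of fixed length. If the influence function is bounded below, the velocity diameter is halved within a time
$$\lambda^{-1-C/\log\log(1/\lambda)},$$
whatever $N$ and the bounded delays are (Theorem \ref{upper}). This yields unconditional flocking, uniformly in $N$, for every $\beta<1$. We then prove that this time is optimal up to the constant $C$, already for one constant delay and a constant influence function (Theorem \ref{lower}). In particular, there is no general estimate with rate proportional to $\lambda$, however small the fixed positive delay is.

As in \cite{PT}, both positions in the influence function are evaluated at the same time. The communication rates of \cite{Co2,CCP1} compare a present position with a past one and are not symmetric. Our theorems do not cover them, and Remark \ref{asym} explains the obstruction. We also leave open the endpoint $\beta=1$.

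The upper bound rests on a Lyapunov functional that uses three known ideas: weights decreasing geometrically with the rank of an agent \cite{HT}, maxima over past time intervals \cite{RC,Co1}, and a correction involving future values of the coefficients \cite{BF}. The main new ingredient is a logarithmic kernel, which compares velocity differences across many scales. The lower bound exploits changes of the degrees, which are known to slow down other averaging rules \cite{OT}. Repeating one mechanism at nested scales was suggested by the constructions behind Ornstein's non-inequality \cite{Or}.

Section \ref{form} presents the model and the two theorems. Section \ref{main} contains the energy estimate and the proof of flocking. In Section \ref{slow} we construct the slowly aligning networks.

\section{Problem formulation}\label{form}
Let $x_i(t),v_i(t)\in\R^d$ be the positions and velocities of $N\ge2$ agents. We consider
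\begin{equation}\label{model}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\sum_{j\ne i}\alpha_{ij}(t)b_{ij}(t)\big(v_j(t-\tau_{ij}(t))-v_i(t)\big),\qquad t>0,
\end{equation}
with communication rates
\begin{equation}\label{rates}
b_{ij}(t)=\frac1{N-1}\,\psi\big(|x_i(t-\tau_0(t))-x_j(t-\tau_0(t))|\big).
\end{equation}
The delays $\tau_0,\tau_{ij}$ are measurable with values in $[0,\bar\tau]$, where $\bar\tau>0$. We do not require $\tau_{ij}=\tau_{ji}$. The influence function $\psi$ is positive, continuous and bounded, and we set
$$K:=\|\psi\|_\infty,\qquad \psi_*(r):=\min_{[0,r]}\psi .$$
The weights $\alpha_{ij}=\alpha_{ji}$ are measurable with values in $[0,1]$. They satisfy the persistence condition of \cite{BF}, which we normalize as follows.
\begin{itemize}
\item[\bf (PE)] There are $T\ge\bar\tau$ and $\lambda>0$ such that, for all $t\ge0$ and all $y\in\R^N$ with mean $\bar y$,
$$\frac1{N-1}\sum_{i<j}\Big(\int_t^{t+T}\alpha_{ij}(s)\,ds\Big)(y_i-y_j)^2\ge\lambda\sum_i(y_i-\bar y)^2 .$$
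\end{itemize}
No individual link has to be persistent. The initial data are continuous on $[-\bar\tau,0]$, and solutions are locally absolutely continuous for $t\ge0$. We write
$$d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|,$$
$$X_0:=\max_{[-\bar\tau,0]}d_X,\qquad D_0:=\max_{i,j}\max_{r,s\in[-\bar\tau,0]}|v_i(r)-v_j(s)|.$$

\begin{defn}
A solution \emph{flocks} if $d_X$ is bounded and $d_V(t)\to0$ as $t\to\infty$.
\end{defn}

\begin{thm}\label{upper}
Assume {\bf (PE)}. There is $C_0>0$, depending only on $K$ and $\bar\tau$, with the following property. Set
$$\Theta(s):=(s+16)^{1+C_0/\log\log(s+16)},\qquad T_*(r):=\Theta\Big(\frac{T^3}{\lambda\psi_*(r)}\Big).$$
If $d^*>0$ satisfies
\begin{equation}\label{dstar}
X_0+2D_0T_*(d^*)<d^*,
\end{equation}
then every solution of \eqref{model}--\eqref{rates} with these data satisfies
\begin{equation}\label{decay}
\sup_{t\ge-\bar\tau}d_X(t)\le d^*,\qquad d_V(t)\le D_0\,2^{-\lfloor t/T_*(d^*)\rfloor}\quad\forall t\ge0 .
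\end{equation}
If $\psi(r)\ge c(1+r)^{-\beta}$ for some $c>0$ and $0\le\beta<1$, such a $d^*$ exists for all initial data. It depends only on $X_0,D_0,K,c,\beta,\bar\tau,T,\lambda$, and not on $N$.
\end{thm}

\begin{thm}\label{lower}
Fix $K>0$ and $T\ge\bar\tau>0$, and let $\psi\equiv K$ and $\tau_{ij}\equiv\bar\tau$. There are $c,\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0)$, there exist $N$, symmetric weights satisfying {\bf (PE)}, and a solution with $D_0=1$ for which
$$d_V(t)\ge\frac34\qquad\text{for }\ 0\le t\le\lambda^{-1-c/\log\log(1/\lambda)} .$$
With the same weights and no delay, the velocity variance of every solution is at most $e^{-2K\lambda t/T}$ times its initial value.
\end{thm}

For $\psi\equiv K$, the two theorems give the formula in the abstract.

\begin{oss}
Suppose that $\int_t^{t+T}\alpha_{ij}\ge\tilde\alpha$ for all $t\geq 0$ on the edges of a connected undirected graph of diameter $\gamma$. Joining a largest and a smallest entry of $y$ by a shortest path shows that {\bf (PE)} holds with $\lambda=\tilde\alpha/(\gamma N^2)$. For $\psi$ bounded below, the halving time is therefore at most $(\gamma N^2)^{1+o(1)}$. For the complete graph one can take $\lambda=\tilde\alpha$. Note also that $T_*(r)$ is polynomial in $T$, whereas the time obtained in \cite{Co2} is exponential in $T$.
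\end{oss}

\begin{oss}\label{asym}
Replace the argument of $\psi$ in \eqref{rates} by $|x_i(t)-x_j(t-1)|$, take all delays equal to $1$, and assume $q:=\psi(2)/\psi(0)<1$. On the path $\{-n,\dots,n\}$, with no failures, consider the flock $x_i=|i|+t$. In the linearized system, the outer neighbors of an agent have weight $\psi(0)/(N-1)$ and the inner one has weight $\psi(2)/(N-1)$. The profile $\operatorname{sgn}(i)(1-q^{|i|})$ is stationary up to a source of size at most $\psi(0)q^n$. By Lemma \ref{max} below, it persists for a time exponential in $N$, although $\lambda\ge TN^{-3}$.
\end{oss}

\section{The model with time delays and reciprocal failures}\label{main}
We take $\bar\tau$ as the unit of time and project the velocities on a fixed direction. This leads to the scalar system
\begin{equation}\label{lin}
u_i'=\sum_j a_{ij}(t)\big(\hat u_{ij}(t)-u_i\big),\qquad
\min_{[t-1,t]}u_j\le\hat u_{ij}(t)\le\max_{[t-1,t]}u_j,
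\end{equation}
where $0\le a_{ij}=a_{ji}\le L/N$, $a_{ii}=0$ and $L\ge1$. The degrees are $d_i:=\sum_ja_{ij}\le L$. In this section $c,C,C_1,C_2,\dots$ denote positive constants depending only on $L$, and $h^+:=\max\{h,0\}$.

\subsection{Preliminary lemmas}
We first recall the maximum principle, which does not require symmetry.

\begin{lem}\label{max}
Add to the right-hand sides of \eqref{lin} sources bounded above by a constant $f\ge0$. If all $u_i\le M$ on $[s-1,s]$, then $u_i(t)\le M+f(t-s)$ for all $i$ and $t\ge s$.
\end{lem}
\begin{proof}
Let $\epsilon>0$ and $z_i(t)=M+\epsilon+f(t-s)-u_i(t)$. As long as all the $z_i$ are nonnegative we have $z_i'\ge-d_iz_i$, so none of them can reach zero.
\end{proof}

Let $I_s$ be the smallest interval containing the values of all the $u_i$ on $[s-1,s]$. In the absence of sources, $I_s$ shrinks as $s$ increases.

Next we define a functional on probability measures. Fix $A\ge1$, let $R\ge2$, and put $\eta:=R^{-R/(8A)}$. We take $R$ so large that $\eta\sqrt R\le1/2$. Let
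$$\theta(z):=0\ \ (z\le\eta^4),\qquad
\theta(z):=R+\frac{2A}{\log R}\log z\ \ (\eta^4\le z\le1),\qquad
\theta(z):=R\ \ (z\ge1).$$
This function is Lipschitz and nondecreasing, with $\theta(\eta^2)=R/2$ and $\theta(\eta)=3R/4$.

\begin{defn}
For a probability measure $\mu$ on $[-\frac12,\frac12]$, set
$$X(h):=\int\theta(v-h)\,d\mu(v),\qquad F(\mu):=\int_0^\infty h\big(1-e^{-X(h)}\big)\,dh,\qquad \Pi(h):=h^+e^{-X(h)},$$
$$\Psi(v):=\int\theta(v-h)\Pi(h)\,dh,\qquad W(v):=\Psi'(v)=\int\theta'(z)\Pi(v-z)\,dz .$$
\end{defn}

The function $\Psi$ is the first variation of $F$ at $\mu$. Both $\Pi$ and $W$ are continuous and nondecreasing, and
\begin{equation}\label{easy}
0\le F(\mu)\le\frac R2\int (v^+)^2d\mu(v),\qquad 0\le W(v)\le Rv^+ .
\end{equation}

\begin{lem}\label{W}
\begin{enumerate}
\item[(i)] If $a,b\in[-\frac12,\frac12]$ and $g:=b-a\ge2\eta$, then
$$W(b)-W(a)\ge W(a)\max\Big\{\frac R{16}\,\mu([a,b]),\ \frac A2\,\mu\Big(\Big[b,b+\frac g{2\sqrt R}\Big]\Big)\Big\}.$$
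\item[(ii)] For every $h$, $\ \int_{(-\infty,h]}W\,d\mu\le\frac2RW(h+\eta)$.
\item[(iii)] If $a\le b$, then $W(b)-W(a)\ge e^{-R}(b^+-a^+-\eta)$.
\end{enumerate}
\end{lem}
\begin{proof}
Half of the mass of $\theta'$ lies in $[0,\eta^2]$, and $\Pi$ is nondecreasing. This gives the first of the inequalities
\begin{equation}\label{half}
\int_0^{\eta^2}\theta'(z)\Pi(v-z)\,dz\ge\frac{W(v)}2,\qquad
\Pi'(h)\ge\Pi(h)\int\theta'(v-h)\,d\mu(v)\quad\text{a.e.}
\end{equation}
The second follows by differentiating $\Pi$.

(i) We have $\Pi(b-z)-\Pi(a-z)\ge\Pi(a-z)\big(X(a-z)-X(b-z)\big)$. Hence
$$W(b)-W(a)\ge\int_0^{\eta^2}\theta'(z)\Pi(a-z)\int\big[\theta(v-a+z)-\theta(v-b+z)\big]d\mu(v)\,dz .$$
The bracket is nonnegative. For $v\in[b,b+g/(2\sqrt R)]$ it is at least $\theta(g)-\theta(g/\sqrt R)=A$, which proves the second bound. For $v\in[\frac{a+b}2,b]$ it is at least $\theta(\eta)-\theta(\eta^2)=R/4$, so that $W(b)-W(a)\ge\frac R8\mu([\frac{a+b}2,b])W(a)$.

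On the other hand, integration by parts and \eqref{half} give
\begin{align*}
W(b)-W(a)&=\int\big[\theta(b-h)-\theta(a-h)\big]\Pi'(h)\,dh\\
&\ge\int\!\!\int_0^{\eta^2}\theta'(z)\Pi(v-z)\big[\theta(b-v+z)-\theta(a-v+z)\big]dz\,d\mu(v).
\end{align*}
For $v\in[a,\frac{a+b}2]$ the bracket is at least $R/4$ and $W(v)\ge W(a)$. Thus $W(b)-W(a)\ge\frac R8\mu([a,\frac{a+b}2])W(a)$. Averaging the last two bounds completes the proof of (i).

(ii) By \eqref{half}, the left-hand side is at most $\int_{-\infty}^h\Pi'=\Pi(h)$. Moreover, $W(h+\eta)\ge\theta(\eta^2)\Pi(h)$.

(iii) For $0\le z\le\eta^2$ we have $\Pi(b-z)-\Pi(a-z)\ge e^{-R}(b^+-a^+-\eta)^+$. Integrate against $\theta'$ and use $R/2\ge1$.
\end{proof}

We now attach a probability measure to a solution of \eqref{lin} with $|u_i|\le\frac12$. It records both the recent values of the agents and the links that are about to be used.

For the first purpose, let $\rho_0:=e^{-10L}$ and
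$$\xi_j:=4d_j+\frac2{\rho_0}\min\{d_j,R^{-1/2}\}.$$
For $R$ large we have $\xi_j\le5L$. For an integer $n\ge0$ and $t\in[n,n+1)$, define
$$U_j(t):=\max_{[n-1,t]}u_j,\quad Y_j(t):=\max_{[n,t]}u_j,\quad
p_j(t):=e^{-\int_t^{n+1}\xi_j},\quad q_j:=e^{-\int_{n+1}^{n+2}\xi_j},$$
$$\nu_j:=(1-p_j)\delta_{U_j}+p_j(1-q_j)\delta_{Y_j}+p_jq_j\delta_{u_j},\qquad \rho_j:=\nu_j(\{u_j\}).$$
The measure $\nu_j$ is weakly continuous in $t$, also at the integers, and $\rho_0\le p_jq_j\le\rho_j\le1$.

For the second purpose, let
$$\tilde a_{jk}(t):=\int_t^\infty e^{t-s}a_{jk}(s)\,ds\le\frac LN,\qquad
\tilde d_j:=\sum_k\tilde a_{jk},\qquad \tilde d_j^{\,\uparrow}:=\sum_{k:\,u_k\ge u_j}\tilde a_{jk}.$$
A set $S$ of agents \emph{separates} $j$ and $k$ if it contains exactly one of them. Let $\tilde m_j(S)$ be the sum of $\tilde a_{jk}$ over the $k$ separated from $j$ by $S$, and define $m_j(S)$ in the same way with $a_{jk}$. Put $\mathcal N(S):=\sum_j\tilde m_j(S)^2$ and $S_h:=\{k:u_k>h\}$. Order the agents so that $u_{j_1}\ge\dots\ge u_{j_N}$, and let
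$$\Delta_{j_l}:=\mathcal N(\{j_1,\dots,j_l\})-\mathcal N(\{j_1,\dots,j_{l-1}\}).$$
Since $\mathcal N$ vanishes on the empty set and on the full set, $\sum_j\Delta_j=0$. Summation by parts gives, for every Lipschitz function $\varphi$,
\begin{equation}\label{layer}
\sum_j\Delta_j\varphi(u_j)=\int\varphi'(h)\,\mathcal N(S_h)\,dh .
\end{equation}

\begin{defn}
With $\kappa:=\rho_0/(64L^2)$, set
$$\mu_t:=\frac1N\sum_j\big(\nu_j-\kappa\Delta_j\delta_{u_j}\big),\qquad w_j:=\rho_j-\kappa\Delta_j .$$
\end{defn}
By \eqref{layer}, $\mu_t$ does not depend on the ordering of tied agents.

\begin{lem}\label{mass}
The measure $\mu_t$ is a probability measure, and
$$\frac{\rho_0}2\le w_j\le2\rho_j,\qquad
\frac1N\sum_jw_j\delta_{u_j}\le\mu_t\le\frac2N\sum_j\nu_j,\qquad
w_i-w_j\le C_1\big(\tilde d_j+\tilde d_i^{\,\uparrow}\big).$$
\end{lem}
\begin{proof}
Adding $j$ to a set changes $\tilde m_j^2$ by at most $L\tilde d_j$. For $k\ne j$, it changes $\tilde m_k^2$ by at most $2L\tilde a_{jk}$. Hence $|\Delta_j|\le3L\tilde d_j$ and $\kappa|\Delta_j|\le\rho_0/2$. This proves all the claims but the last.

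When $i$ is added to the set of its predecessors, $\tilde m_i^2$ decreases by at most $(\tilde d_i^{\,\uparrow})^2$, and $\tilde m_k^2$ can decrease for $k\neq i$ only if $k$ precedes $i$. Therefore $\Delta_i\ge-3L\tilde d_i^{\,\uparrow}$, and $w_i\le1+C\tilde d_i^{\,\uparrow}$. Finally, $1-\rho_j\le\int_t^{t+2}\xi_j\le C\tilde d_j$, so $w_j\ge1-C\tilde d_j$.
\end{proof}

\subsection{Energy estimate}
We measure dissipation by
$$\mathcal G(t):=\frac1N\sum_{i,j}a_{ij}\big[(u_i-u_j)^2+(\hat u_{ij}-u_i)^2\big].$$
In the next proposition the loss $e^{2R}$ is exponential in $R$, while the error $\eta$ is superexponentially small. Their balance produces the exponent in Theorem \ref{upper}.

\begin{prop}\label{energy}
There are $A$ and $R_0$, depending only on $L$, such that for all $R\ge R_0$, all $H>0$ and every solution of \eqref{lin} with $|u_i|\le\frac12$,
\begin{equation}\label{en}
\int_0^H\mathcal G\,dt\le e^{2R}\Big(\frac1N\sum_j\max_{[-1,0]}u_j^2+H\eta\Big),\qquad \eta=R^{-R/(8A)}.
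\end{equation}
\end{prop}
\begin{proof}
The constant $A$ is fixed in Step 3, and $R_0$ is chosen afterwards. The constants $c,C,C_1,C_2$ do not depend on $A$ or $R$.

\emph{Step 1: the derivative of $F(\mu_t)$.}
By \eqref{layer}, the function $X$ associated with $\mu_t$ is Lipschitz in $t$, uniformly in $h$. Hence $F(\mu_t)$ is Lipschitz and
$$F(\mu_{t'})-F(\mu_t)=\int\Psi\,d(\mu_{t'}-\mu_t)+O(|t'-t|^2),$$
where $\Psi$ is associated with $\mu_t$. We may thus differentiate with $\Psi$ frozen. Write
$$W_j:=W(u_j),\qquad G_j:=\Psi(U_j)-\Psi(u_j),\qquad Q_j:=\int W(h)\,\tilde m_j(S_h)^2dh .$$

For a.e.\ $t$, the derivative $U_j'$ equals $u_j'$ if $U_j=u_j$ and vanishes otherwise. The same holds for $Y_j$. The derivative of $\int\Psi\,d\nu_j$ is therefore
$$\rho_jW_ju_j'-\xi_jp_j\big[\Psi(U_j)-(1-q_j)\Psi(Y_j)-q_j\Psi(u_j)\big]\le\rho_jW_ju_j'-\xi_j\rho_jG_j .$$
To check the inequality, note that $G_j=0$ if $u_j=U_j$, that $\rho_j=p_j$ if $u_j=Y_j<U_j$, and that $\rho_j=p_jq_j$ if $u_j<Y_j$.

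For a.e.\ $t$, tied agents have equal derivatives, and $\tilde a_{jk}'=\tilde a_{jk}-a_{jk}$. So the derivative of \eqref{layer} with $\varphi=\Psi$ is
$$\sum_j\Delta_jW_ju_j'+2\sum_j\int W(h)\,\tilde m_j(S_h)\big(\tilde m_j(S_h)-m_j(S_h)\big)dh .$$
Since $2\tilde m(\tilde m-m)\ge\tilde m^2-m^2$, we obtain
\begin{equation}\label{der}
N\frac d{dt}F(\mu_t)\le\sum_jw_jW_ju_j'-\sum_j\xi_j\rho_jG_j-\kappa\sum_jQ_j+\kappa\sum_j\int W(h)\,m_j(S_h)^2dh .
\end{equation}

\emph{Step 2: the delayed terms.}
Let $Z:=\sum_{i,j}a_{ij}w_iW_i(U_j-\hat u_{ij})\ge0$. If $u_i\ge u_j$, we write $U_j-u_i=(U_j-u_i)^+-(u_i-U_j)^+$. If $u_i<u_j$, we use
$$U_j-u_i\le(U_j-u_j)+(U_i-u_i)+(u_j-U_i)^+ .$$
By the symmetry of $a_{ij}$, it follows that $\sum_jw_jW_ju_j'\le J_1+J_2+J_3-Z$, where
\begin{gather*}
J_1:=\sum_j\int_{u_j}^{U_j}\sum_{i:\,u_i\le h}a_{ij}w_iW_i\,dh,\qquad
J_2:=\sum_id_iw_iW_i(U_i-u_i),\\
J_3:=\sum_{u_i<u_j}a_{ij}(w_iW_i-w_jW_j)(u_j-U_i)^+ .
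\end{gather*}
The inner sum in $J_1$ is at most $2d_jW(h)$. By Lemmas \ref{mass} and \ref{W}(ii), it is also at most $\frac{2L}RW(h+\eta)$. For $R\ge L^2$ we get
$$J_1\le2\sum_j\min\{d_j,R^{-1/2}\}G_j+2NR\eta .$$
Moreover $J_2\le2\sum_i\rho_id_iG_i$. By the definition of $\xi_j$,
\begin{equation}\label{J12}
J_1+J_2-\sum_j\xi_j\rho_jG_j\le-2\rho_0\sum_jd_jG_j+2NR\eta .
\end{equation}

For a pair with $u_i<u_j$, put
$$\ell_{ij}:=\int_{u_i}^{u_j}W,\qquad r_{ij}:=1-\frac{W_i}{W_j},\qquad e_{ij}:=C_1\big(\tilde d_j+\tilde d_i^{\,\uparrow}\big),$$
with $r_{ij}:=1$ if $W_j=0$. Call the pair \emph{bad} if $e_{ij}W_i>\frac{\rho_0}4(W_j-W_i)$. Lemma \ref{mass} gives
$$w_iW_i-w_jW_j\le-\frac{\rho_0}2(W_j-W_i)+e_{ij}W_i\le-\frac{\rho_0}4r_{ij}W_j+e_{ij}W_i\mathbf 1_{\rm bad}.$$
Since $W_i(u_j-U_i)^+\le\ell_{ij}\le G_i+W_j(u_j-U_i)^+$, we deduce
\begin{equation}\label{J3}
J_3\le-\frac{\rho_0}4\sum_{u_i<u_j}a_{ij}r_{ij}\ell_{ij}+\frac{\rho_0}4\sum_id_iG_i+\sum_{\rm bad}a_{ij}e_{ij}\ell_{ij}.
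\end{equation}

\emph{Step 3: the bad pairs.}
Call a pair \emph{long} if $g:=u_j-u_i\ge2\eta$. The other pairs satisfy $\ell_{ij}\le2R\eta$, so they contribute at most $CNR\eta$ to the last sum. Let $f_{ij}$ and $f'_{ij}$ be the fractions of agents with values in $[u_i,u_j]$ and in $[u_j,u_j+g/(2\sqrt R)]$, respectively. A long bad pair has $W_i>0$, so Lemmas \ref{W}(i) and \ref{mass} give
\begin{equation}\label{few}
f_{ij}\le\frac{C_2e_{ij}}R,\qquad f'_{ij}\le\frac{C_2e_{ij}}A .
\end{equation}
We fix $A:=\max\{1,8LC_1C_2\}$ and require $R\ge A$. The long bad pairs are of two kinds.

\emph{Case I:} $\tilde d_i^{\,\uparrow}\le\tilde d_j$. Then $0<e_{ij}\le2C_1\tilde d_j$, and \eqref{few} gives $L(f_{ij}+f'_{ij})\le\tilde d_j/2$. So the coefficients $\tilde a_{jk}$ add up to at least $\tilde d_j/4$, either over the agents below $u_i$ or over the agents above $u_j+g/(2\sqrt R)$. Consequently $\tilde m_j(S_h)\ge\tilde d_j/4$ on $[u_i,u_j)$ or on $[u_j,u_j+g/(2\sqrt R)]$. As $W$ is nondecreasing, in both situations
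$$\ell_{ij}\le32\sqrt R\,Q_j/\tilde d_j^{\,2}.$$
For fixed $j$, apply \eqref{few} to the lowest agent $i$ forming such a pair. This shows that the sum of $a_{ij}$ over all such $i$ is at most $C\tilde d_j/R$. Their total contribution is at most $CQ_j/\sqrt R$.

\emph{Case II:} $\tilde d_i^{\,\uparrow}>\tilde d_j$. Then $e_{ij}\le2C_1\tilde d_i^{\,\uparrow}$ and $Lf_{ij}\le\tilde d_i^{\,\uparrow}/2$. Hence $\tilde m_i(S_h)\ge\tilde d_i^{\,\uparrow}/2$ on $[u_i,u_j)$, and $\ell_{ij}\le4Q_i/(\tilde d_i^{\,\uparrow})^2$. For fixed $i$, apply \eqref{few} to the highest such $j$. The sum of $a_{ij}$ over all such $j$ is then at most $C\tilde d_i^{\,\uparrow}/R$, and their total contribution is at most $CQ_i/R$.

For $R$ large we conclude that
\begin{equation}\label{bad}
\sum_{\rm bad}a_{ij}e_{ij}\ell_{ij}\le\kappa\sum_jQ_j+CNR\eta .
\end{equation}

\emph{Step 4: the last term of \eqref{der}.}
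Expand $m_j(S_h)^2$ as a sum of products $a_{jk}a_{jl}$. The agents $k$ and $l$ lie on the same side of $j$. At the price of a factor $2$, we keep only the products in which $u_l$ lies between $u_j$ and $u_k$. Summing over $l$ and integrating, we find
$$\sum_j\int W(h)\,m_j(S_h)^2dh\le4L\sum_{u_i<u_j}a_{ij}f_{ij}\ell_{ij}.$$
For a long pair and $R\ge32/\rho_0$, Lemma \ref{W}(i) gives $W_j\ge(1+f_{ij})W_i$, whence $f_{ij}\le2r_{ij}$. So the last term of \eqref{der} is at most $\frac{\rho_0}8\sum a_{ij}r_{ij}\ell_{ij}+CNR\eta$. Combining this with \eqref{der}, \eqref{J12}, \eqref{J3} and \eqref{bad}, we arrive at
\begin{equation}\label{diss}
N\frac d{dt}F(\mu_t)\le-\frac{\rho_0}8\sum_{u_i<u_j}a_{ij}r_{ij}\ell_{ij}-\rho_0\sum_jd_jG_j-Z+CNR\eta .
\end{equation}

\emph{Step 5: conclusion.}
We have $r_{ij}\ell_{ij}\ge\int_{u_i}^{u_j}(W-W_i)$. By Lemma \ref{W}(iii),
$$e^Rr_{ij}\ell_{ij}\ge\tfrac12(u_j^+-u_i^+)^2-\eta,\qquad
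e^RG_j\ge\tfrac12(U_j^+-u_j^+)^2-\eta,\qquad e^RW_i\ge u_i^+-\eta .$$
Furthermore,
$$(\hat u_{ij}^+-u_i^+)^2\le2(u_i^+-u_j^+)^2+2(U_j^+-u_j^+)^2+2u_i^+(U_j-\hat u_{ij}).$$
If $\hat u_{ij}\ge u_i$, this follows from $\hat u_{ij}\le U_j$. Otherwise $z:=u_i^+-\hat u_{ij}^+$ satisfies $0\le z\le u_i^+$ and $z\le|u_i^+-u_j^+|+U_j-\hat u_{ij}$. We multiply the last inequality by $z$ and use Young's inequality.

Let $\mathcal G_+$ be defined as $\mathcal G$, with all values replaced by their positive parts. Then \eqref{diss} yields
$$\frac d{dt}F(\mu_t)\le-ce^{-R}\mathcal G_++CR\eta .$$
By \eqref{easy} and Lemma \ref{mass}, $F\ge0$ and $F(\mu_0)\le\frac RN\sum_j\max_{[-1,0]}u_j^2$. We integrate in time and add the same estimate for $-u$. This proves \eqref{en} with the factor $CRe^R$, which is at most $e^{2R}$ for large $R$.
\end{proof}

\subsection{Flocking estimate}
\begin{prop}\label{halving}
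There is $C=C(L)$ with the following property. Let $T\ge1$ be an integer, $\lambda>0$, $s:=T^3/\lambda$ and $t_1:=(s+16)^{1+C/\log\log(s+16)}$. Assume that
\begin{equation}\label{gap}
\sum_{i<j}\Big(\int_n^{n+T}a_{ij}\Big)(y_i-y_j)^2\ge\lambda\sum_i(y_i-\bar y)^2\qquad\forall y\in\R^N,
\end{equation}
for all integers $n\ge0$ with $n+T\le t_1$, and that $\lambda\le2LT$. Then every solution of \eqref{lin} satisfies $|I_{t_1}|\le\frac12|I_0|$.
\end{prop}
\begin{proof}
By decreasing $\lambda$ and enlarging $C$, we may assume that $s$ is large in terms of $L$. Note that $T^2\le2Ls$. We normalize $|I_0|=\frac12$ and set
$$E_n:=\min_{\zeta\in I_0}\frac1N\sum_j\max_{[n-1,n]}(u_j-\zeta)^2 .$$
Proposition \ref{energy} applies to $u-\zeta$, for any $\zeta\in I_0$, starting from any integer time.

Let $V_j:=\int_n^{n+T}|u_j'|$. The Cauchy-Schwarz inequality gives $\frac1N\sum_jV_j^2\le LT\int_n^{n+T}\mathcal G$. Take $y=u(n)$ in \eqref{gap}, and use $(y_i-y_j)^2\le3\big((u_i-u_j)^2+V_i^2+V_j^2\big)$ on $[n,n+T]$. We obtain
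$$\frac\lambda N\sum_i(y_i-\bar y)^2\le CT^2\int_n^{n+T}\mathcal G .$$
Since $|u_j-\bar y|\le|y_j-\bar y|+V_j$ on $[n,n+T]$ and $\lambda\le2LT$, it follows that
\begin{equation}\label{obs}
E_{n+T}\le C_3\frac sT\int_n^{n+T}\mathcal G,\qquad C_3\ge1 .
\end{equation}

Choose $R:=320A\log s/\log\log s$, and let $H$ be the least multiple of $T$ not smaller than $2C_3se^{2R}$. For large $s$,
$$\eta\le s^{-20},\qquad e^{2R}\le s^{1/4},\qquad 2T\le H\le s^2 .$$
Sum \eqref{obs} over the $H/T$ windows contained in $[n,n+H]$ and apply \eqref{en}. We find an integer $n'\in(n,n+H]$ with $E_{n'}\le\frac12(E_n+H\eta)$. After $k:=\lceil18\log_2s\rceil$ such steps we reach an integer $n_*\le kH$ with $E_{n_*}\le2s^{-18}$.

Let $\zeta$ attain the minimum in $E_{n_*}$, and let $z_j$ be the maximum of $|u_j-\zeta|$ on $[n_*-1,n_*+H]$. By \eqref{en} once more, $\int_{n_*}^{n_*+H}\mathcal G\le s^{-17}$. Hence
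$$\frac1N\sum_jz_j^2\le2E_{n_*}+2LHs^{-17}\le s^{-14}.$$
Because $a_{ij}\le L/N$, this gives $|(u_i-\zeta)'+d_i(u_i-\zeta)|\le Ls^{-7}$ on $[n_*,n_*+H]$. Testing \eqref{gap} with a coordinate vector shows that $\int_n^{n+T}d_i\ge\lambda/2$. Thus, for $t\in[n_*+H-1,n_*+H]$,
$$|u_i(t)-\zeta|\le\tfrac12e^{-\lambda H/(4T)}+Ls^{-7}H\le\tfrac18,$$
since $\lambda H/T\ge e^{2R}$. We have proved $|I_{n_*+H}|\le\frac14$. Finally $n_*+H\le(k+1)H\le t_1$ if $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $t^*>0$ be the supremum of the times $t$ such that $d_X\le d^*$ on $[-\bar\tau,t]$. For a unit vector $e$, the functions $u_i(t)=\langle v_i(\bar\tau t),e\rangle$ solve \eqref{lin} with
$$a_{ij}(t)=\bar\tau\,(\alpha_{ij}b_{ij})(\bar\tau t),\qquad L=\max\{1,2K\bar\tau\}.$$
Up to time $t^*$, condition {\bf (PE)} gives \eqref{gap} from any starting time, with window $\lceil T/\bar\tau\rceil\le2T/\bar\tau$ and constant $\lambda\psi_*(d^*)$. Testing {\bf (PE)} with a coordinate vector gives $\lambda\le2T$, so the last hypothesis of Proposition \ref{halving} holds too.

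For a suitable $C_0(K,\bar\tau)$, the range of the projected velocities is therefore halved over every interval of length $T_*(d^*)$ contained in $[0,t^*]$. Since $e$ is arbitrary, the bound on $d_V$ in \eqref{decay} holds up to time $t^*$. If $t^*$ were finite, we would have
$$d_X(t^*)\le X_0+\int_0^{t^*}d_V\le X_0+2D_0T_*(d^*)<d^*,$$
which contradicts the definition of $t^*$. This proves \eqref{decay}.

If $\psi(r)\ge c(1+r)^{-\beta}$ with $\beta<1$, then $T_*(r)\le r^{\beta+o(1)}=o(r)$. Hence \eqref{dstar} holds for all large $d^*$.
\end{proof}

\begin{oss}
The delayed values enter only through the bounds on $\hat u_{ij}$ in \eqref{lin}. Theorem \ref{upper} therefore holds for distributed delays as well: keeping the rates \eqref{rates}, one may replace $v_j(t-\tau_{ij}(t))$ by any average of $v_j$ over $[t-\bar\tau,t]$.
\end{oss}

\section{A model with slow alignment}\label{slow}
We now prove Theorem \ref{lower}. With symmetric coefficients and a small constant delay $\sigma$,
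\begin{equation}\label{momentum}
\frac d{dt}\sum_ju_j=\sum_jd_j\big(u_j(t-\sigma)-u_j(t)\big),
\end{equation}
which is close to $-\sigma\sum_jd_ju_j'$. Momentum is thus created when an agent slows down while it has many neighbors. We repeat this effect at $B$ nested scales, within a time $B^{O(B)}$. It will make half of a population less influential than the other half by a factor $e^{cB}$.

We need the following fact on alternating averages. Let $\pi$ be a probability vector on $\{1,\dots,n\}$ with smallest entry $\pi_*>0$. An \emph{odd step} replaces $y_k$ and $y_{k+1}$ by their $\pi$-weighted mean, for all odd $k<n$. An \emph{even step} does the same for all even $k<n$.

\begin{lem}\label{brick}
Let $y\in[0,1]^n$. After $l$ steps of alternating parity, all entries differ from $\sum_k\pi_ky_k$ by at most $\pi_*^{-1/2}\exp\big(-\lfloor l/2\rfloor\pi_*/(32n^2)\big)$.
\end{lem}
\begin{proof}
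The steps are orthogonal projections in $L^2(\pi)$ that fix the constants. Subtract the mean from $y$, and let $y',y''$ be the next two iterates. Then
$$\Delta^2:=\|y\|^2-\|y''\|^2=\|y-y'\|^2+\|y'-y''\|^2 .$$
Any two adjacent entries coincide in $y'$ or in $y''$. Hence $|y_k-y_{k+1}|\le4\Delta\pi_*^{-1/2}$, and $\|y\|^2\le16n^2\Delta^2/\pi_*$. So $\|y''\|^2\le(1-\pi_*/(16n^2))\|y\|^2$, and we iterate.
\end{proof}

From now on $B$ is a large even integer and $\delta:=1/B$.

\begin{defn}
A \emph{mixer} of duration $S\ge B^2$ consists of two disjoint sets $P,Q$ of $M$ agents each, and of symmetric weights $\alpha_{ij}:[0,S]\to\{0,1\}$ on $P\cup Q$. The matrix of weights is piecewise constant, on intervals of length at least $\delta$, and all links are active on $[S/2,S]$. For the undelayed flow
$$u_i'=\frac1M\sum_{j\neq i}\alpha_{ij}(u_j-u_i),\qquad d_i:=\frac1M\sum_{j\ne i}\alpha_{ij},$$
the \emph{drift} over a time interval is $-\frac1M\int\sum_jd_ju_j'\,dt$. The \emph{gain} $\Gamma$ of the mixer is the drift over $[0,S]$ for the initial state $\mathbf 1_P$.
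\end{defn}

We call $\frac1M\sum_{i\in V}u_i$ the \emph{momentum} of a set $V$. The drift over an interval of length $t$ is a linear function of the state at the beginning of the interval. It vanishes on constants, and its norm with respect to the maximum norm is at most $16t$. While all links are active, the drift is zero and deviations from the mean decay like $e^{-2t}$. In particular, a mixer brings a state with values in $[0,1]$ within $e^{-B^2}$ of its mean.

\begin{lem}\label{mixer}
For all large $B$ there is a mixer with $S=B^{13B+2}$ and $B/8\le\Gamma\le B$.
\end{lem}
\begin{proof}
We start from two permanently linked agents, with $S=B^2$ and $\Gamma=0$. Given a mixer with $S\le B^{13B+2}$ and $0\le\Gamma\le B$, we construct one with duration $S'=B^{13}S$ and gain $\Gamma'$ such that
\begin{equation}\label{rec}
(1-2\delta)\Gamma+\tfrac13\le\Gamma'\le\Gamma+1 .
\end{equation}
After $B$ iterations the gain lies between $\frac B6(1-e^{-2})\ge\frac B8$ and $B$, as required.

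The new sets are $P=P_1\cup\dots\cup P_B$ and $Q=Q_1\cup\dots\cup Q_B$, where each block has $M$ agents. Momenta, degrees and drifts are now normalized by $BM$. On two consecutive blocks we can run a \emph{copy} of the old mixer, slowed down by the factor $B$, with the first block in the role of the old set $P$. A copy acts on states as the old mixer does, and its drift is $\delta^2$ times the old one. A \emph{cycle} has two phases.
\begin{enumerate}
\item[(a)] For a time $\delta$, the agents of $P_B$ are linked to all the agents of $Q_1$ and of $P\setminus P_B$. No other link is active.
\item[(b)] Inside $P$ and inside $Q$ separately, we perform $B^6$ steps of alternating parity. In each step, copies run on the pairs of consecutive blocks of that parity.
\end{enumerate}
We perform $B^5$ cycles, which takes a time at most $2B^{12}S\le S'/2$. Then all links are active until time $S'$.

We first compute the drift along an ideal evolution from $\mathbf 1_P$. In it, the state is replaced by its exact mean on the two blocks after each copy, and by its exact means on $P$ and on $Q$ after each cycle. By linearity, it suffices to study a cycle starting from the values $1$ on $P$ and $0$ on $Q$.

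Let $J$ be the momentum gained by $Q_1$ in phase (a), and let $J'\ge0$ be the momentum lost by $P\setminus P_B$. Then $P_B$ loses $J-J'$. All values change by at most $\delta$ in this phase, so the momentum of $Q_1$ increases and $J\ge\delta^3(1-2\delta)\ge\delta^3/2$. The set $P\setminus P_B$ loses momentum at a rate at most $\delta(1-u_{P_B})$. This quantity is the momentum lost so far by $P_B$, which is at most $J$. Hence $J'\le\delta J$. The degree is $1$ on $P_B$, and it is $\delta$ on $P\setminus P_B$ and on $Q_1$. The drift of phase (a) is therefore
$$(J-J')+\delta J'-\delta J=(1-\delta)(J-J').$$

In phase (b), a copy acting on blocks with values $y,y'$ has drift $\delta^2\Gamma(y-y')$. It moves the momentum $\delta(y-y')/2$ from the first block to the second. So the drift of the phase is $2\delta\Gamma$ times the increase of
$$\sum_kk\cdot(\text{momentum of }P_k)+\sum_kk\cdot(\text{momentum of }Q_k).$$
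When the state becomes constant on $P$ and on $Q$, the first sum increases by $J(B-1)/2-J'B/2$, and the second by $J(B-1)/2$. By Lemma \ref{brick} with uniform $\pi$, this state is reached up to $e^{-B^2}$. Up to $O(Be^{-B^2})$, the drift of the cycle is thus
$$(1-\delta)(J-J')+2\Gamma\big((1-\delta)J-J'/2\big).$$
This number lies between $(1-2\delta)(1+2\Gamma)J$ and $(1+2\Gamma)J$.

Each cycle multiplies the difference between the values on $P$ and $Q$ by $1-2J\le1-\delta^3$. The total momentum transferred in $B^5$ cycles is therefore $\frac12$, up to $e^{-B^2}$. Up to $O(B^6e^{-B^2})$, the ideal drift lies between $(1-2\delta)(\Gamma+\frac12)$ and $\Gamma+\frac12$.

Finally, the ideal evolution involves replacements at no more than $2B^{11}$ times. Each of them moves the state by at most $e^{-B^2}$, and the flow does not expand the maximum norm. The true and ideal drifts thus differ by at most $32B^{11}S'e^{-B^2}$. All the errors tend to zero as $B\to\infty$, which proves \eqref{rec}.
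\end{proof}

Under a small delay, the gain becomes a bias in favor of $P$.

\begin{lem}\label{bias}
Run a mixer with a constant delay $\sigma$, smaller than a suitable absolute constant, from the constant history $\mathbf 1_P$. There are a number $p$ and an absolute constant $C$ such that
$$|2p-1-\sigma\Gamma|\le C\sigma^2S^2,\qquad |u_i(t)-p|\le e^{-S/3}\quad\text{for all $i$ and }t\in[S-\sigma,S].$$
\end{lem}
\begin{proof}
Since $|u_i'|\le2$, the function $u$ solves the undelayed system with a source of size at most $4\sigma$. If $u^0$ is the undelayed solution, then $u-u^0$ and $u'-(u^0)'$ are $O(\sigma S)$. When $t\geq\sigma$ and the weights are constant on $[t-\sigma,t]$, it follows that
$$u_j(t)-u_j(t-\sigma)=\sigma(u_j^0)'(t)+O(\sigma^2S).$$
The remaining times have measure at most $\sigma BS\le\sigma S^2$, and there the error is $O(\sigma)$. Define $2p$ as the total momentum at time $S$. Integrating \eqref{momentum} gives the first claim.

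Let $S/2\le t\le S-1$, and compare $u$ with the undelayed flow started from $u(t)$. The range of the values on $[t+1-\sigma,t+1]$ is at most $e^{-2(1-\sigma)}+8\sigma\le e^{-1}$ times their range on $[t-\sigma,t]$. Iteration gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Here $c,C$ depend only on $K,\bar\tau,T$. We take all velocities parallel to a fixed unit vector, so that \eqref{model} is a scalar linear system for values $u_i$. By Lemma \ref{max}, it preserves inequalities between histories.

\emph{Step 1: the network.}
Take the mixer of Lemma \ref{mixer}, and let $n:=S^3$ and $N:=2nM$. Divide the agents into two \emph{sides}, each made of groups $1,\dots,n$ of $M$ agents. Put
$$m:=\frac{KM}{N-1}\in\Big[\frac K{2n},\frac Kn\Big],\qquad t_0:=\frac Sm .$$
Time is divided into steps of length $t_0$ and alternating parity. In each step and on each side, we run the mixer, with time stretched by $1/m$, on the pairs of groups $(k,k+1)$ of that parity. Group $k$ has the role of $P$.

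Lemma \ref{bias} applies with $\sigma=m\bar\tau$. Since $\sigma S^2\le C/S$, it gives $cB/n\le2p-1\le CB/n$ for large $B$. The combination $py_k+(1-p)y_{k+1}$ is the $\pi$-weighted mean for the probability vector $\pi_k\propto((1-p)/p)^k$. For some $c\in(0,1]$,
\begin{equation}\label{pi}
\pi_*\ge\frac{e^{-CB}}n,\qquad \sum_{k\ge n/2}\pi_k\le e^{-cB}.
\end{equation}

Call an agent \emph{remote} if its group has index $k>n/2$. Let $0<\varepsilon\le n^{-7}$. We add \emph{weak links}: whenever $\alpha_{ij}(t)=0$, we raise it to $\varepsilon$ if $i$ and $j$ are on the same side or are both remote. The first side, the remote agents and the second side are now three cliques of $N/2$ agents, with weights at least $\varepsilon$. Consecutive cliques share $N/4$ agents. On each clique $V$,
$$\sum_{i<j,\ i,j\in V}(y_i-y_j)^2=\frac N2\sum_{i\in V}(y_i-\bar y_V)^2,$$
and the overlaps control the differences between the three means $\bar y_V$. Hence there is an absolute constant $c_0>0$ such that, at every time,
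\begin{equation}\label{inst}
\frac1{N-1}\sum_{i<j}\alpha_{ij}(t)(y_i-y_j)^2\ge c_0\varepsilon\sum_i(y_i-\bar y)^2 .
\end{equation}

\emph{Step 2: one period.}
Take the constant history $u=1$ on the first side and $u=0$ on the second. Let $\mathcal T:=n^4t_0$, which is a period of the weights. We have $K\varepsilon\mathcal T\le2/n\le e^{-B}$.

On the first side consider $y:=1-u\in[0,1]$, and regard the weak links as sources. These sources are at most $K\varepsilon$, so Lemma \ref{max} gives $y\le K\varepsilon\mathcal T\le e^{-B}$ on $[0,\mathcal T]$. Agents that are not remote have no link to the second side. Their sources are therefore at most $K\varepsilon e^{-B}$.

Let $y^l\in\R^n$ collect the maxima of $y$ over the groups of the first side and over the times $[lt_0-\bar\tau,lt_0]$. Let $\Phi_l$ be the $\pi$-weighted step with the parity used on $[lt_0,(l+1)t_0]$. Applying Lemmas \ref{max} and \ref{bias} to each pair of groups, we get componentwise
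$$y^{l+1}\le\Phi_ly^l+K\varepsilon t_0\big(\mathbf 1_{\{k\ge n/2\}}+e^{-B}\big)+K\varepsilon\mathcal Te^{-S/3},\qquad y^0=0 .$$
We iterate $n^4$ times, and use Lemma \ref{brick} together with \eqref{pi}:
$$\max_ky^{n^4}_k\le K\varepsilon\mathcal T\Big(e^{-cB}+Cn^{-2}\pi_*^{-3/2}+e^{-B}+n^4e^{-S/3}\Big)\le4K\varepsilon\mathcal Te^{-cB}.$$
The last inequality holds for large $B$, because $n^{-2}\pi_*^{-3/2}\le n^{-1/2}e^{CB}$ and $n=S^3\ge B^{39B}$.

\emph{Step 3: conclusion.}
After one period, the history is at least $1-4K\varepsilon\mathcal Te^{-cB}$ times the initial one. By comparison, linearity and periodicity, every agent on the first side satisfies
$$u_i(t)\ge1-4K\varepsilon e^{-cB}t-e^{-B}\ge\frac78\qquad\text{for }0\le t\le\frac{e^{cB}}{64K\varepsilon}.$$
Exchanging the two sides maps $u$ to $1-u$, so $u_i\le\frac18$ on the second side. Hence $d_V\ge\frac34$ on this interval.

Given a small $\lambda$, set $\varepsilon:=\lambda/(c_0T)$, and let $B$ be the largest even integer with $n^7=B^{21(13B+2)}\le1/\varepsilon$. Then $B\ge c\log(1/\lambda)/\log\log(1/\lambda)$. After decreasing $c$, the time above is at least $\lambda^{-1-c/\log\log(1/\lambda)}$. Finally, \eqref{inst} implies {\bf (PE)}. Without delay, it also gives
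$$\frac d{dt}\sum_i|v_i-\bar v|^2=-\frac{2K}{N-1}\sum_{i<j}\alpha_{ij}|v_i-v_j|^2\le-\frac{2K\lambda}T\sum_i|v_i-\bar v|^2,$$
which is the last claim of the theorem.
\end{proof}

\end{document}
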